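# A Short Proof That Edge Addition Fixpoints Are Safe under Sufficient Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting information edges from a multi-agent influence diagram (MAID) makes it easier to solve, but can create spurious equilibria. Milch and Koller (2008) showed that this does not happen if the original diagram has sufficient recall and the reduced one is an edge addition fixpoint. Their proof constructs a best response, and so depends on the correctness of backward induction in MAIDs. We give a proof that optimizes nothing. Starting from an arbitrary deviation, we average the deleted observations out of its decision rules, and show that the deviating agent's expected utility stays exactly the same. The proof uses only textbook facts about Bayesian networks. It also shows that the recall assumption is needed only among the decisions that lose an observation.

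## 1 Introduction

Suppose we shrink a game by hiding some observations from its players, and then find a Nash equilibrium of the smaller game. When the observations are returned, a player may discover a profitable way to use them. The reduction is called *safe* if this can never happen.

For a single agent, graphical tests for dispensable observations have a long history (Shachter, 1990; Lauritzen and Nilsson, 2001). Milch and Koller (2008) treated several agents by introducing *edge addition fixpoints*: reductions in which the deleted observations would be useless if returned to any one decision alone. Their main result (their Theorem 5.3) is that such a fixpoint is safe whenever the original diagram has *sufficient recall*. The difficulty is that the fixpoint condition concerns one decision at a time, whereas an agent may deviate at many decisions together. They handle it by using backward induction to build a best response that ignores the deleted observations. We know of no other proof; Antos and Pfeffer (2008), who build on the resulting algorithm, refer to the original for its correctness.

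In this paper, we show that no best response is needed. Under the assumptions of the theorem, *every* unilateral deviation can be imitated in the reduced game.

**Example 1.1** (The Superstitious Penalty Taker). *A kicker and a goalkeeper each choose left or right. Both can see a flag, which points left 70% of the time and has no effect on the ball. Suppose the goalkeeper ignores the flag, while the kicker always shoots where it points. The kicker would do exactly as well by ignoring it and shooting left with probability 0.7.*

The kicker has replaced his rule by the conditional distribution of his action given the observations he keeps (here, none). We call this *averaging*. Our proof applies it to one decision after another.

The ingredients are not new. Derman and Strauch (1966) used averaging to replace history-dependent policies by Markov policies, and Kuhn (1953) obtained behavior strategies in a similar way. Lee and Bareinboim (2020) use d-separation to drop redundant observations from a single agent's policy without changing its reward. Lemma 4.1 below uses the auxiliary-parent device of Geiger *et al.* (1990), which also underlies the relevance criterion of Koller and Milch (2003). Our uniform reference profile, and the order in which we visit decisions, come from backward induction (Lauritzen and Nilsson, 2001; Koller and Milch, 2003). Our contribution is to combine these ingredients so that all reasoning about optimal rules drops out.

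## 2 Multi-Agent Influence Diagrams

A *MAID skeleton* $\mathcal G$ is a finite directed acyclic graph with chance, decision and utility nodes. Chance and decision nodes have finite domains, and utility nodes have no children. Each decision or utility node belongs to one agent; those of agent $a$ form the sets $\mathcal D_a$ and $\mathcal U_a$. For $D\in\mathcal D_a$, we write $\mathit{RelUtils}_{\mathcal G}(D)$ for the descendants of $D$ that lie in $\mathcal U_a$. A *parameterization* gives each chance node a conditional probability distribution (CPD) given its parents, and makes each utility node a real function of its parents.

A *decision rule* for $D$ is a CPD for $D$ given a subset of its parents $Pa_{\mathcal G}(D)$. The rule *considers* that subset and *ignores* the other parents. A *strategy profile* $\pi$ has a rule for every decision. The product of all the CPDs is then a Bayesian network (BN) distribution $P_\pi$, and agent $a$ receives
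$$\mathrm{EU}^a(\pi)=\sum_{U\in\mathcal U_a}E_\pi[U].$$
A profile is a *Nash equilibrium* if no agent can gain by changing any number of his own rules.

A *path* has distinct nodes and may follow edges in either direction. An interior node is a *collider* if both of its edges on the path point into it. A set $\boldsymbol C$ *blocks* the path if some interior non-collider is in $\boldsymbol C$, or if some collider is outside $\boldsymbol C$ and has no descendant in $\boldsymbol C$. For disjoint sets $\boldsymbol Y,\boldsymbol Y',\boldsymbol C$, we say that $\boldsymbol C$ *d-separates* $\boldsymbol Y$ from $\boldsymbol Y'$ if it blocks every path between them.

We use three standard facts, valid in any BN. The *nondescendants* of a node do not include the node itself.

* **(F1)** The joint distribution of a node's nondescendants does not depend on that node's CPD.
* **(F2)** A node is independent of its nondescendants given its parents.
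* **(F3)** If $\boldsymbol C$ d-separates $\boldsymbol Y$ from $\boldsymbol Y'$, then $\boldsymbol Y$ and $\boldsymbol Y'$ are independent given $\boldsymbol C$.

The first two follow by summing the node's descendants out of the product. The third is the soundness of d-separation (Verma and Pearl, 1988; Geiger *et al.*, 1990). None of them requires positive probabilities.

## 3 Reductions and Safety

The notions in this section are those of Milch and Koller (2008).

**Definition 3.1.** *A* reduction *$\mathcal G'$ of $\mathcal G$ is obtained by deleting some edges into decision nodes. It is* safe *if, under every parameterization, each Nash equilibrium for $\mathcal G'$ is a Nash equilibrium for $\mathcal G$.*

The profiles for $\mathcal G'$ are exactly the profiles for $\mathcal G$ in which no rule considers a deleted parent. Let $\mathcal G'_D$ denote $\mathcal G'$ with the deleted edges into the single decision $D$ put back.

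**Definition 3.2.** *A reduction $\mathcal G'$ is a $\mathcal G$-*edge addition fixpoint *if, for each decision $D$, the set $Pa_{\mathcal G'}(D)\cup\{D\}$ d-separates the deleted parents of $D$ from $\mathit{RelUtils}_{\mathcal G'_D}(D)$ in $\mathcal G'_D$.*

This is the stopping condition of the edge addition algorithm. It can also be phrased in terms of optimal rules, and Section 5.2 covers that phrasing.

**Definition 3.3.** *A decision $D$* relies on *a decision $E\ne D$ if, when a new parent $\widehat E$ of $E$ is added to $\mathcal G$, some path from $\widehat E$ to $\mathit{RelUtils}_{\mathcal G}(D)$ is not blocked by $Pa_{\mathcal G}(D)\cup\{D\}$. The graph $\mathit{Rel}_a(\mathcal G)$ on $\mathcal D_a$ has an edge $E\to D$ whenever $D$ relies on $E$. The skeleton $\mathcal G$ has* sufficient recall *if every $\mathit{Rel}_a(\mathcal G)$ is acyclic.*

This is the usual graphical form of strategic relevance, known as s-reachability. Koller and Milch (2003) prove that it holds exactly when, for some parameterization, the rule at $E$ matters for optimizing the rule at $D$. Throughout, reliance refers to the original skeleton $\mathcal G$.

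## 4 Averaging

Fix $\mathcal G$, a reduction $\mathcal G'$, and a parameterization. For the decision $D$ under discussion, we write
$$\boldsymbol S=Pa_{\mathcal G'}(D),\qquad \boldsymbol X=Pa_{\mathcal G}(D)\setminus\boldsymbol S,\qquad \boldsymbol F=\boldsymbol S\cup\boldsymbol X\cup\{D\}$$
for its kept parents, its deleted parents, and its family. Lowercase letters denote values.

### 4.1 A Uniform Reference Profile

The *uniform rule* considers no parents and picks every action with equal probability. If $D$ does not rely on certain decisions, we can predict its utilities as though those decisions used the uniform rule.

**Lemma 4.1.** *Let $\boldsymbol B$ be a set of decisions, and let $D\in\boldsymbol B$ rely on no other member of $\boldsymbol B$. Let $\rho$ be a profile that uses the uniform rule throughout $\boldsymbol B$, and let $\tau$ agree with $\rho$ outside $\boldsymbol B$. If $P_\tau(\mathbf f)>0$, then $P_\rho(\mathbf f)>0$ and*
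$$P_\tau(U\mid\mathbf f)=P_\rho(U\mid\mathbf f)\qquad\text{for all }U\in\mathit{RelUtils}_{\mathcal G}(D).$$

*Proof.* Uniform rules are positive, so every outcome possible under $\tau$ is possible under $\rho$.

Add to $\mathcal G$ a fair coin $Z$, with no parents and an edge into each node of $\boldsymbol B$. Let these nodes follow $\tau$ when $Z=1$ and $\rho$ when $Z=0$. Conditioning this BN on $Z=1$ gives $P_\tau$, and conditioning on $Z=0$ gives $P_\rho$. By (F3), it suffices to show that $\boldsymbol F$ blocks every path from $Z$ to $U$.

Such a path begins $Z\to E$ with $E\in\boldsymbol B$, and then stays in $\mathcal G$. If $E\neq D$, then $Z$ plays the role of $\widehat E$, and the path is blocked because $D$ does not rely on $E$. If $E=D$, the path continues to a child or a parent of $D$. In the first case $D$ is a non-collider in $\boldsymbol F$. In the second case the parent is a non-collider in $\boldsymbol F$; it is not the endpoint, since $U$ has no children. $\square$

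### 4.2 Averaging One Decision Rule

**Definition 4.2.** *To* average *a profile $\pi$ at $D$ is to replace its rule at $D$ by the rule that considers only $\boldsymbol S$ and plays $d$ with probability $P_\pi(d\mid\mathbf s)$. Where $P_\pi(\mathbf s)=0$, any distribution may be used.*

**Lemma 4.3.** *Let $\mathcal G'$ be a $\mathcal G$-edge addition fixpoint, and let $\boldsymbol B$ be the set of decisions at which a profile $\pi$ considers a deleted parent. Suppose $D\in\boldsymbol B\cap\mathcal D_a$ relies on no other member of $\boldsymbol B$. Then averaging $\pi$ at $D$ preserves the distribution of each $U\in\mathcal U_a$.*

*Proof.* Let $\pi'$ be the averaged profile. By (F1), the pair $(\boldsymbol S,\boldsymbol X)$ has the same distribution under $\pi$ and $\pi'$. So does the pair $(\boldsymbol S,D)$, by the choice of the new rule.

If $U$ is a nondescendant of $D$ in $\mathcal G$, the claim follows from (F1). Otherwise, let $\rho$ be $\pi$ with uniform rules throughout $\boldsymbol B$. Fix a value $u$, and put $q(\mathbf f)=P_\rho(u\mid\mathbf f)$ wherever $P_\rho(\mathbf f)>0$. Lemma 4.1 gives
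$$P_\pi(u)=E_\pi[q(\boldsymbol F)],\qquad P_{\pi'}(u)=E_{\pi'}[q(\boldsymbol F)].$$
Since $\rho$ considers no deleted parent, it defines a BN over $\mathcal G'_D$.

* If $U$ is a descendant of $D$ in $\mathcal G'_D$, then $q$ depends only on $(\mathbf s,d)$, by the fixpoint condition and (F3).
* If it is not, then $q$ depends only on $(\mathbf s,\mathbf x)$, by (F2).

In either case $q(\boldsymbol F)$ is a function of a pair that has the same distribution under $\pi$ and $\pi'$, so the two expectations are equal. $\square$

The reliance assumption cannot be dropped from this lemma, as a stripped-down version of Milch and Koller's Forgetful Movie Star example shows. Suppose an agent makes two binary decisions, sees only the same fair coin at each, and earns 1 if they match and 0 otherwise. Deleting both information edges gives a fixpoint, but the two decisions rely on each other. Copying the coin twice earns 1, and averaging either rule lowers this to $1/2$.

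## 5 Properties of Edge Addition Fixpoints

### 5.1 Safety

The first assertion below is Theorem 5.3 of Milch and Koller (2008).

**Theorem 5.1.** *Every $\mathcal G$-edge addition fixpoint $\mathcal G'$ of a skeleton $\mathcal G$ with sufficient recall is safe. In place of sufficient recall, it is enough that each $\mathit{Rel}_a(\mathcal G)$ be acyclic on the decisions that lose a parent in $\mathcal G'$.*

*Proof.* Fix a parameterization and a Nash equilibrium $\sigma$ for $\mathcal G'$. Let $\pi$ be any profile for $\mathcal G$ that differs from $\sigma$ only in the rules of one agent $a$, and let $\boldsymbol B$ be the set of decisions at which $\pi$ considers a deleted parent.

All members of $\boldsymbol B$ belong to $a$ and lose a parent, so $\mathit{Rel}_a(\mathcal G)$ is acyclic on $\boldsymbol B$. If $\boldsymbol B$ is nonempty, some $D\in\boldsymbol B$ therefore relies on no other member. Averaging at $D$ removes $D$ from $\boldsymbol B$, and preserves $\mathrm{EU}^a$ by Lemma 4.3. Repeating this until $\boldsymbol B$ is empty, we obtain a profile $\bar\pi$ for $\mathcal G'$ that differs from $\sigma$ only in the rules of $a$. Hence
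$$\mathrm{EU}^a(\pi)=\mathrm{EU}^a(\bar\pi)\le\mathrm{EU}^a(\sigma).\qquad\square$$

The second assumption is strictly weaker than the first. In Example 1.1, let the kicker also choose how hard to strike. This new decision affects his utility, observes nothing, and is not observed at any other decision. His two decisions rely on each other, so sufficient recall fails. But deleting both edges from the flag still gives a fixpoint, and only one decision per agent loses a parent, so the reduction is safe.

### 5.2 Fixpoints Defined by Optimal Rules

Milch and Koller introduce ignorability through optimal rules, and state its equivalence with d-separation as their Theorem 3.4. In those terms, the fixpoint condition at $D$ reads as follows: for every parameterization and every profile for $\mathcal G'_D$, some rule that ignores $\boldsymbol X$ maximizes the expected utility of $D$'s owner when the other rules are held fixed. A reader who takes this as the definition can also obtain Theorem 5.1, without that equivalence.

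Let $\pi,\boldsymbol B,D,\rho$ be as in Lemma 4.3 and its proof. Since $\rho$ is a profile for $\mathcal G'_D$, some rule $\delta$ that ignores $\boldsymbol X$ is maximizing against $\rho$. For $\tau\in\{\rho,\pi\}$, let $(\tau_{-D},\gamma)$ be $\tau$ with an arbitrary rule $\gamma$ at $D$. By (F1) and Lemma 4.1,
$$\mathrm{EU}^a(\tau_{-D},\gamma)=c_\tau+\sum_{\mathbf s,\mathbf x}P_\tau(\mathbf s,\mathbf x)\Big[\sum_d\gamma(d\mid\mathbf s,\mathbf x)\,Q(\mathbf s,\mathbf x,d)\Big].$$
Here $Q(\mathbf f)=\sum_{U\in\mathit{RelUtils}_{\mathcal G}(D)}E_\rho[U\mid\mathbf f]$, the term $c_\tau$ does not depend on $\gamma$, and the outer sum runs over values with $P_\rho(\mathbf s,\mathbf x)>0$. Taking $\tau=\rho$ shows that $\delta$ maximizes every bracket. Taking $\tau=\pi$ then shows that substituting $\delta$ into $\pi$ cannot lower $\mathrm{EU}^a$. With $\delta$ in place of the averaged rule, the proof of Theorem 5.1 gives $\mathrm{EU}^a(\pi)\le\mathrm{EU}^a(\bar\pi)\le\mathrm{EU}^a(\sigma)$.

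## 6 Discussion and Conclusions

The original proof occupies one paragraph because it delegates two tasks. The first is the correctness of backward induction. In the treatment of Koller and Milch (2003), this involves showing that optimal rules stay optimal when irrelevant rules change, with care at observations of probability zero, and then that rules optimized one at a time are jointly optimal. The second is to show that the optimal rules can be chosen to ignore the deleted parents. This uses the ignorability criterion, which the report states without proof, and requires carrying it from $\mathcal G'_D$ over to the induction in $\mathcal G$.

Our proof keeps one probabilistic fact from that development, proved in full as Lemma 4.1. It replaces everything about optimality with the observation that averaging preserves the distributions of $(\boldsymbol S,\boldsymbol X)$ and $(\boldsymbol S,D)$. Because it never solves the agent's decision problem, it also applies in cases where that problem has no backward induction order, as in Section 5.1.

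The proof also shows more than safety. Under Definition 3.2 and either recall assumption of Theorem 5.1, the payoffs that an agent can reach by deviating from a profile for $\mathcal G'$ are the same in both games. Approximate equilibria therefore transfer from $\mathcal G'$ to $\mathcal G$ with no loss. Averaging need not preserve the payoffs of the *other* agents, however. So it does not address the question, raised by Milch and Koller, of how to reduce a game without losing its best equilibria.
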